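\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Cu}{\overline{C}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}

\title{Shannon Meets Kailath: Computability and High-SNR Growth of the Capacity of Band-Limited Rayleigh Channels with Compactly Supported Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
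\maketitle

\begin{abstract}
It is known when Kailath's time-variant channel can be measured, but much less is known about its capacity when neither terminal knows the channel realization. This paper studies the time-continuous Rayleigh channel with wide-sense stationary uncorrelated scattering, an integrable scattering function of compact support, and white noise. The input bandwidth is fixed and the receiver observes the output for the duration of the code. It is first shown that a coding theorem holds and that the capacity is a continuous and Turing computable function of the channel parameters, in contrast to the capacity of finite state channels. The main result concerns scattering functions that are supported on a finite union of rectangles and bounded away from zero there. For large power $P$, their capacity is shown to lie between positive multiples of $\sqrt{\log P/\log\log P}$ and $\sqrt{\log P}\,\log\log P$. The capacity is therefore $(\log P)^{1/2+o(1)}$. Its pre-log is zero however underspread the channel is, and the exponent $1/2$ is the same on both sides of Kailath's measurement threshold. The converse rests on an entropy bound built from time-variant filters that annihilate the received signal. The achievability uses superoscillations.
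\end{abstract}

\section{Introduction}

A time-variant channel superposes delayed and Doppler-shifted copies of its input. The model is due to Kailath \cite{K59,K62} and Bello \cite{B63}, and its Gaussian version with \emph{wide-sense stationary uncorrelated scattering} (WSSUS) is the standard description of a wireless link. Its statistics are given by the \emph{scattering function}, the distribution of received power over delay and Doppler shift. Kailath asked when a time-variant channel can be measured. The answer, proved in \cite{KP,PW}, is a threshold at area one for the occupied region of the delay-Doppler plane. Channels below this threshold are called \emph{underspread}, and those above it \emph{overspread}.

The capacity of these channels is far less well understood. Boche, Schaefer, and Poor \cite{BSP} studied finite state channels (FSCs), which are often used to approximate them, and showed that the FSC capacity is not Banach-Mazur computable. An earlier uncomputability result for FSCs is due to Elkouss and P\'erez-Garc\'ia \cite{EP}, and a later one for colored Gaussian noise appears in \cite{BGSP}. Two problems about Kailath's channels are left open in \cite{BSP}: whether the non-computability carries over to them, and how their capacity can be characterized.

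For the second problem, even the order of growth in the signal-to-noise ratio (SNR) has been missing. The available asymptotics mostly concern discrete-time models. For flat fading, the capacity grows double-logarithmically if the fading is regular \cite{LM}. Under a peak constraint it grows logarithmically if the fading is band-limited, and specially designed spectra give fractional powers of the logarithm \cite{L05}. Multipath channels with regular fading are treated in \cite{KL}, and doubly selective block fading in \cite{KS}. For WSSUS channels, the wideband regime is analyzed in \cite{DSBS}. The closest earlier work is by Durisi, Morgenshtern, and B\"olcskei \cite{DMB}. They show that a band-limited, highly underspread, time-continuous channel has nearly the capacity of the non-fading channel at practical SNR. When the scattering function has compact support of small area, they expect logarithmic growth.

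This paper addresses both problems for Rayleigh fading, a fixed input bandwidth, and a receiver that observes the output for the duration of the code. Section~\ref{sec:framework} develops the tools, and Section~\ref{sec:model} introduces the channel. Section~\ref{sec:comp} proves a coding theorem and shows that the capacity is computable for integrable scattering functions of compact support. Section~\ref{sec:snr} contains the main result. If the scattering function is supported on a finite union of rectangles and bounded away from zero there, then the capacity at power $P$ satisfies
\[
 c_1\sqrt{\frac{\log P}{\log\log P}}\;\le\; C(P)\;\le\; c_2\sqrt{\log P}\,\log\log P
\]
for all large $P$, with positive constants depending on the channel and the bandwidth. Thus the growth is not logarithmic, no matter how small the spread is. It is also much faster than double-logarithmic, no matter how large the spread is.\footnote{\emph{Notation:} Logarithms are natural, $h(\cdot)$ is differential entropy, $H_2(\cdot)$ is binary entropy, and $\sinc t=\sin(\pi t)/(\pi t)$. All Gaussian variables are complex and circularly symmetric, and white noise has unit intensity. $\sB_W$ is the space of $x\in L^2(\R)$ whose Fourier transform $\hat x$ vanishes outside $[-W/2,W/2]$. The Fej\'er kernel $\chi_\epsilon(t)=\frac\epsilon2\sinc^2(\epsilon t/2)$ is a probability density in $\sB_\epsilon$.}

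\section{Analytic Framework}
\label{sec:framework}

This section fixes the notion of computability and proves two inequalities that do not refer to any particular channel.

\subsection{Computable Numbers and Densities}

We follow \cite{PR}. A \emph{representation} of a real number is an algorithm that, on input $k$, outputs a rational number within $2^{-k}$ of it. A representation of $\sigma\in L^1(\R^2)$ outputs a rational linear combination of indicators of rational rectangles within $2^{-k}$ of $\sigma$ in $L^1$. A function of such objects is \emph{Turing computable} if one algorithm turns representations of the arguments into a representation of the value. This is called Borel computability in \cite{BSP}, and it implies Banach-Mazur computability.

\subsection{Perturbation of Signals in White Noise}

Let $Z$ be white noise on a separable Hilbert space, and let $U$ be a random element of that space, independent of $Z$. The standard bound $I(U;U+Z)\le\E\|U\|^2$ and the chain rule give
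\begin{equation}\label{eq:look}
 I(X;V,U+\sqrt s Z)\le I(X;V)+\E\|U\|^2/s,\qquad s>0,
\end{equation}
whenever $Z$ is independent of $(X,U,V)$. The next lemma is a variant of the Wasserstein continuity of entropy \cite{PoWu}.

\begin{lemma}\label{lem:pert}
Let $(X,U,U')$ be independent of $Z$, with $\E\|U'\|^2\le A^2$ and $\E\|U-U'\|^2\le\Delta^2$. Then
\[
 I(X;U+Z)\le I(X;U'+Z)+2A\Delta+\Delta^2 .
\]
\end{lemma}
\begin{proof}
Let $0<s<1$ and let $Z_1,Z_2,Z_3$ be independent white noises. The sum
\[
 (1-s)(U'+Z_1)+s\Big(U'+\sqrt{\tfrac{1-s}{s}}\,Z_2\Big)+(U-U'+\sqrt s\,Z_3)
\]
equals $U$ plus white noise. Data processing and two applications of \eqref{eq:look} bound $I(X;U+Z)$ by $I(X;U'+Z)+\frac{s}{1-s}A^2+\frac1s\Delta^2$. Take the infimum over $s$.
\end{proof}

\subsection{An Entropy Bound from Time-Frequency Shifts}

The following theorem is the core of the converse. It says that a signal has a short description whenever its small time-frequency shifts span a small volume.

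Let $J\subset[-N/2,N/2]$ be a set of $N$ consecutive integers, and regard $\C^J$ as a subspace of $\ell^2(\Z)$ with unit vectors $e_l$. For $\alpha>0$ define unitary operators on $\ell^2(\Z)$ by
\[
 (\op Vy)_l=y_{l-1},\qquad (\op My)_l=e^{-i\alpha l}y_l .
\]
They commute up to a scalar phase. For positive integers $m,L$ and $d=(2m-1)(2L-1)$, put
\begin{equation}\label{eq:Ky}
 K_y=\frac1d\sum_{|s|<m}\sum_{|j|<L}(\op V^s\op M^jy)(\op V^s\op M^jy)^* .
\end{equation}

\begin{theorem}\label{thm:entropy}
Let $1\le m\le N$, $3\le L\le N$, $\alpha N\le\frac12$, and $0<\epsilon<1$. There is a probability density $q$ on $\C^J$ such that, for every $y\in\C^J$,
\[
 -\log q(y)\le\log\det(I+K_y)+\epsilon\|y\|^2
 +c_0\frac{N^2}{m}\Big(\log L\,\log\frac1{\alpha N}+\frac1L\log\frac1\epsilon\Big),
\]
where $c_0$ is an absolute constant.
\end{theorem}

The proof finds operators that annihilate $y$ by counting dimensions, as in the auxiliary polynomial method of number theory. It also uses the large sieve inequality \cite{MV}: if the points $u_l$ of the unit circle have mutual angular distances at least $2\pi\delta$, then
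\begin{equation}\label{eq:sieve}
 \sum_l\Big|\sum_{0\le j<k}b_ju_l^j\Big|^2\le(k+\delta^{-1})\sum_j|b_j|^2 .
\end{equation}

\begin{proof}
For $a\in\C^d$ let $\op A_a=\sum_{|s|<m,|j|<L}a_{sj}\op V^s\op M^j$, and let $A_a$ be the finite matrix of its restriction to $\C^J$. Define the mixture of Gaussian densities
\begin{equation}\label{eq:q}
 q(y)=\pi^{-N}\,\E_a\Big[\det(A_a^*A_a+\epsilon I)\,e^{-\|A_ay\|^2-\epsilon\|y\|^2}\Big],
\end{equation}
where $a$ is Gaussian with covariance $I/d$. Fix $y$. We construct one coefficient vector $a_*$ for which $A_{a_*}y=0$ and the determinant is not too small, and then show that it controls the mixture.

\emph{Step 1: An adapted basis.} Put $\varrho=1-\alpha N$ and $\Gamma=2/(\alpha N)$, and define the diagonal operators
\[
 \op G=\frac{I-\varrho\op M}{1-\varrho},\qquad \op U=(\op M-\varrho I)(I-\varrho\op M)^{-1}.
\]
The entries of $\op G$ have modulus in $[1,\Gamma]$, and the entries $u_l$ of $\op U$ have modulus one. The map $z\mapsto(z-\varrho)/(1-\varrho z)$ is a homeomorphism of the unit circle. At $e^{i\phi}$ with $|\phi|\le\alpha N$, its angular derivative is
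\[
 \frac{1-\varrho^2}{|1-\varrho e^{i\phi}|^2}\ge\frac{1-\varrho}{(1-\varrho)^2+\phi^2}\ge\frac1{2\alpha N}.
\]
Hence the points $u_l$, $l\in J$, have mutual angular distances at least $1/(2N)$.

For $1\le k\le L$ and $b\in\C^{mk}$ put $\op B_b=\sum_{0\le s<m}\sum_{0\le j<k}b_{sj}\op V^s\op U^j$. By \eqref{eq:sieve},
\begin{equation}\label{eq:HS}
 \sum_{l\in J}\|\op B_be_l\|^2\le(k+4\pi N)\|b\|^2\le14N\|b\|^2 .
\end{equation}
The sum of $\op B_b^*\op B_b$ over an orthonormal basis of $\C^{mk}$ does not depend on the basis, and so equals $mkI$.

\emph{Step 2: A positive annihilator of each order.} The vector $\op B_b\op G^{k-1}y$ is supported on a fixed set of at most $2N$ coordinates. The vectors $b$ for which it vanishes therefore form a subspace of codimension at most $2N$. Summing over an orthonormal basis of this subspace, define
\[
 \widetilde{\op Q}_k=\frac1{mk}\sum_b\op B_b^*\op B_b,\qquad
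 \op Q_k=(\op G^*)^{k-1}\widetilde{\op Q}_k\op G^{k-1}.
\]
Then $0\preceq\widetilde{\op Q}_k\preceq I$, so $\op Q_k\succeq0$ and $\|\op Q_k\|\le\Gamma^{2k}$. Also $\op Q_ky=0$.

Completing the basis and using \eqref{eq:HS}, we see that the compression of $I-\widetilde{\op Q}_k$ to $\C^J$ has trace at most $28N^2/(mk)$. Thus $\langle\widetilde{\op Q}_kv,v\rangle\ge\frac12\|v\|^2$ on a subspace of $\C^J$ of codimension at most
\[
 n_k=56N^2/(mk).
\]
The same holds for $\op Q_k$, because $\op G$ is a bijection of $\C^J$ that does not decrease norms. Finally, $\op U^j\op G^{k-1}$ is a polynomial in $\op M$ of degree less than $k$ for $0\le j<k$. Hence $\op Q_k$ has the form $\op A_a$.

\emph{Step 3: Combining the orders.} With $\rho=1/(2\Gamma^2)$, choose $a_*$ such that
\[
 \op A_{a_*}=\sum_{k=1}^L\rho^k\op Q_k .
\]
This operator annihilates $y$ and has norm at most one. The numbers $e^{-i\alpha j}$, $|j|<L$, are distinct, so the mean of $\|\op A_{a_*}e_l\|^2$ over $l\in\Z$ equals $\|a_*\|^2$. Therefore $\|a_*\|\le1$.

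By positivity, $\|\op A_{a_*}v\|\,\|v\|\ge\rho^k\langle\op Q_kv,v\rangle$ for every $k\le L$. So at most $n_k$ of the $N$ singular values of $A_{a_*}$ are smaller than $\rho^{k+1}$. Summing over these levels, and using $\epsilon$ for the singular values below $\rho^{L+1}$, gives
\begin{equation}\label{eq:detstar}
 -\log\det(A_{a_*}^*A_{a_*}+\epsilon I)\le2\Big(2N+\sum_{k=1}^Ln_k\Big)\log\frac1\rho+n_L\log\frac1\epsilon .
\end{equation}

\emph{Step 4: The mixture.} Write $A_ay=\Theta a$, so that $K_y=\Theta\Theta^*/d$. Gaussian integration in \eqref{eq:q} yields
\begin{equation}\label{eq:post}
 q(y)=\pi^{-N}e^{-\epsilon\|y\|^2}\det(I+K_y)^{-1}\,\E'\det(A_a^*A_a+\epsilon I),
\end{equation}
where under $\E'$ the vector $a$ is Gaussian with covariance $(dI+\Theta^*\Theta)^{-1}$. Since $\Theta a_*=0$ and $\|a_*\|\le1$, this covariance dominates $a_*a_*^*/d$. We may thus write $a=d^{-1/2}\zeta a_*+a'$, with $\zeta$ standard Gaussian and independent of $a'$.

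By the Cauchy-Binet formula, $\det(A^*A+\epsilon I)$ is the sum of $\epsilon^{N-r}|\mu(A)|^2$ over all $0\le r\le N$ and all $r\times r$ minors $\mu$. The minor $\mu(A_a)$ is a polynomial in $\zeta$ in which $\zeta^r$ has coefficient $d^{-r/2}\mu(A_{a_*})$. The powers of $\zeta$ are orthogonal and $\E|\zeta|^{2r}=r!$. Using $r!\ge N^re^{-N}$ and $d\le4NL$, we obtain
\[
 \E'|\mu(A_a)|^2\ge r!\,d^{-r}|\mu(A_{a_*})|^2\ge(4eL)^{-N}|\mu(A_{a_*})|^2 .
\]
The expectation in \eqref{eq:post} is therefore at least $(4eL)^{-N}\det(A_{a_*}^*A_{a_*}+\epsilon I)$. Together with \eqref{eq:detstar} and $\sum_{k\le L}1/k\le2\log L$, this proves the theorem.
\end{proof}

\section{Time-Variant Channels}
\label{sec:model}

We now define the channel and its capacity, give general bounds, and state the questions to be answered.

\subsection{Basic Definitions}

For $\lambda=(\tau,\nu)\in\R^2$ let $(\op S_\lambda x)(t)=e^{2\pi i\nu t}x(t-\tau)$. Throughout, a \emph{scattering function} is a probability density $\sigma$ on $\R^2$ that vanishes outside a rectangle $[0,\tau_0]\times[-\nu_0,\nu_0]$. The channel is
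\[
 Y=Hx+Z,\qquad Hx=\int\sqrt{\sigma(\lambda)}\;\op S_\lambda x\;\Xi(d\lambda),
\]
where $\Xi$ and $Z$ are independent white noises on $\R^2$ and $\R$. Both terminals know $\sigma$, and neither knows $\Xi$. We have
\begin{equation}\label{eq:power}
 \E|Hx(t)|^2=\int\sigma(\tau,\nu)\,|x(t-\tau)|^2\,d\tau\,d\nu,\qquad \E\|Hx\|^2=\|x\|^2 .
\end{equation}
A Fourier transform in $\nu$ gives the moving average form
\begin{equation}\label{eq:MA}
 Hx(t)=\int\kappa(\tau,t-s)\,x(t-\tau)\,\Xi'(d\tau,ds),\qquad
 \kappa(\tau,t)=\int\sqrt{\sigma(\tau,\nu)}\,e^{2\pi i\nu t}d\nu,
\end{equation}
where $\Xi'$ is again white noise and $\|\kappa\|_2=1$.

\begin{definition}\label{def:cap}
A \emph{code of duration $T$} consists of finitely many codewords $x\in\sB_W$ with $\|x\|^2\le PT$, and a decoder that observes $Y$ on $[0,T]$. A rate $r$ is \emph{achievable} if for all large $T$ there are codes with at least $e^{rT}$ codewords whose average error probability tends to zero as $T\to\infty$. The \emph{capacity} $C=C(\sigma,W,P)$ is the supremum of the achievable rates.
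\end{definition}

We omit those arguments of $C$ that are held fixed. The main result concerns the following class.

\begin{definition}\label{def:solid}
A scattering function $\sigma$ is \emph{solid} if there are $c_\sigma>0$ and a finite union $\sS$ of closed axis-parallel rectangles of positive area such that $\sigma\ge c_\sigma$ on $\sS$ and $\sigma=0$ outside $\sS$.
\end{definition}

Examples are the uniform density on a rectangle, and the product of a truncated exponential delay profile with the Jakes spectrum $\pi^{-1}(\nu_0^2-\nu^2)^{-1/2}$. The area of $\sS$ is not restricted.

\subsection{General Capacity Bounds}

Define
\[
 C_T(\sigma,W,P)=\frac1T\sup\big\{I(X;Y_{[0,T]}):X\in\sB_W,\ \E\|X\|^2\le PT\big\},
 \qquad \Cu=\limsup_{T\to\infty}C_T .
\]
The function $C_T$ is nondecreasing and concave in $P$, and $0\le C_T\le P$. Fano's inequality gives $C\le\liminf_TC_T\le\Cu$. Lower bounds will come from the usual threshold decoding argument, in the following form.

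\begin{lemma}\label{lem:code}
Let $D>0$, and let $\Psi_b$, $b\in\Z$, be i.i.d.\ zero-mean random signals in $\sB_W$. Suppose that $\E\|\Psi_0\|^2<PD$ and $|\Psi_0(t)|\le c(1+|t|)^{-2}$ for a deterministic $c$. If $Y^\infty$ is the output for the input $X^\infty=\sum_b\Psi_b(\cdot-bD)$, then
\[
 C\ge\tfrac1D\,I(\Psi_0;Y^\infty_{[0,D]}).
\]
\end{lemma}
\begin{proof}
The input $X^\infty$ is bounded, so the mutual information $I_0$ on the right is finite. Let $\imath$ be its information density, and let $Y_b$ be the output on $[bD,(b+1)D]$, shifted to $[0,D]$. By \eqref{eq:MA}, the sequence $(\Psi_b,Y_b)$ is a stationary function of an i.i.d.\ sequence and hence ergodic. So for $\epsilon>0$ the event
\[
 \mathcal E_n=\Big\{\sum_{0\le b<n}\imath(\Psi_b;Y_b)\le n(I_0-\epsilon)\Big\}
\]
has probability $p_n\to0$.

Now use the input $X^{(n)}=\sum_{0\le b<n}\Psi_b(\cdot-bD)$ instead. The energy of $X^\infty-X^{(n)}$ on $[-\tau_0,nD]$ is bounded by a constant $c'$ independent of $n$. By \eqref{eq:power}, the relative entropy between the two joint laws of $(\Psi_b,Y_b)_{0\le b<n}$ is at most $c'$. Under $X^{(n)}$, the event $\mathcal E_n$ thus has probability at most $(c'+\log2)/\log(1/p_n)$, which tends to zero.

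Take $n=\lfloor T/D\rfloor$, draw $\lceil e^{n(I_0-2\epsilon)}\rceil$ independent codewords distributed as $X^{(n)}$, and decode to a codeword whose sum of information densities exceeds $n(I_0-\epsilon)$. By Markov's inequality, each wrong codeword passes this test with probability at most $e^{-n(I_0-\epsilon)}$. Finally, $\|X^{(n)}\|^2$ has mean $n\E\|\Psi_0\|^2$ and variance $O(n)$, since its cross terms are $O(|b-b'|^{-2})$ and uncorrelated for distinct pairs $\{b,b'\}$. Replacing the codewords of energy above $PT$ by zero therefore adds only a vanishing error probability.
\end{proof}

\subsection{Main Problem Formulation}

The first question is the one raised in \cite{BSP} for time-continuous channels.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 1:} Can an algorithm approximate $C(\sigma,W,P)$ to any prescribed accuracy?
\end{tcolorbox}

An algorithm does not by itself show how the capacity depends on the power. Since underspread channels can be measured, one might expect them to behave at high SNR like channels that are known to the receiver.

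\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 2:} How fast does $C(P)$ grow as $P\to\infty$? Is the \emph{pre-log} $\lim_{P\to\infty}C(P)/\log P$ positive below Kailath's threshold?
\end{tcolorbox}

\section{Computability Analysis of the Capacity}
\label{sec:comp}

This section answers Question 1 in the affirmative. The scattering function need not be solid here.

\begin{theorem}\label{thm:comp}
For every scattering function $\sigma$ and all $W,P>0$ we have $C=\lim_{T\to\infty}C_T$. The capacity is continuous in $(\sigma,W,P)$, with the $L^1$ distance on $\sigma$. It is Turing computable from representations of $\sigma,W,P$ and rational support bounds $\tau_0,\nu_0$.
\end{theorem}
\begin{proof}
\emph{Step 1: Continuity.} If the channels for $\sigma$ and $\sigma'$ are driven by the same $\Xi$, their noiseless outputs differ in mean energy by $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\|x\|^2\le\|\sigma-\sigma'\|_1\|x\|^2$. Lemma~\ref{lem:pert} gives
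\[
 |C_T(\sigma)-C_T(\sigma')|\le4P\|\sigma-\sigma'\|_1^{1/2}.
\]
Concavity and $0\le C_T\le P$ show that $C_T$ is $1$-Lipschitz in $P$. For $\alpha\ge1$, rescaling time gives $\Cu(\sigma,\alpha W,P)=\alpha\Cu(\sigma_\alpha,W,P/\alpha)$ with $\sigma_\alpha(\tau,\nu)=\sigma(\tau/\alpha,\alpha\nu)$. Hence
\begin{equation}\label{eq:modW}
 0\le\Cu(\alpha W)-\Cu(W)\le(\alpha-1)P+4P\|\sigma_\alpha-\sigma\|_1^{1/2}.
\end{equation}
The right side is computable and tends to zero as $\alpha\downarrow1$. In particular, $\Cu$ is continuous.

\emph{Step 2: Reduction to one block.} Fix a rational $0<\epsilon<1$. Choose rational numbers $g\ge2\tau_0$ and $T$, and put $D=T+2g$, such that
\[
 \int_{|t|>g/2}\chi_\epsilon(t)\,dt<\epsilon,\qquad
 \int_{|t|>g}|\kappa(\tau,t)|^2\,d\tau\,dt<\epsilon^2,\qquad \frac{2g}{D}<\epsilon^2 .
\]
Such numbers can be found by search, since $\sqrt\sigma$ and its partial Fourier transform $\kappa$ are computable in $L^2$. We claim that, for every $W$,
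\begin{equation}\label{eq:sandwich}
 \Cu(W)-24\epsilon P\le C_T(W+\epsilon)\le C(W+2\epsilon)+6\epsilon P .
\end{equation}
Put $I_b=[bD,bD+T]$ and $I_b^+=[bD-\tau_0,bD+T]$. The intervals $\widetilde I_b=[bD-g,bD+T+g)$ partition $\R$. The windows $w_b=1_{\widetilde I_b}*\chi_\epsilon$ are nonnegative and sum to one, and $w_b\ge1-\epsilon$ on $I_b^+$.

For the left inequality, let $X$ be admissible for a large duration $T'$. By averaging, we can translate $X$ together with its observation interval so that $HX$ has mean energy at most $\epsilon^2PT'$ outside $\bigcup_bI_b$. At most $T'/D+2$ of the intervals $I_b$ meet the observation interval, and we enlarge it to contain them. Let $H_b$ be given by \eqref{eq:MA}, with $\Xi'$ kept for $s\in\widetilde I_b$ and replaced by a fresh independent copy elsewhere. The $H_b$ are independent copies of $H$.

Replace $HX$ by $\sum_b1_{I_b}H_b(w_bX)$. This removes the gaps, changes $H$ to $H_b$, and inserts the windows. The respective root mean square errors are at most $\epsilon$, $\sqrt2\epsilon$, and $\epsilon$ times $\sqrt{PT'}$. By Lemma~\ref{lem:pert}, the mutual information drops by at most $24\epsilon PT'$. The new output blocks are independent given $X$. Their inputs $w_bX$ lie in $\sB_{W+\epsilon}$ and have total mean energy at most $PT'$, and the blocks have total length at most $T'$ when $T'$ is large. By concavity in the power, the new mutual information is at most $T'C_T(W+\epsilon)$. This proves the left inequality.

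For the right inequality, let $X_0\in\sB_{W+\epsilon}$ be admissible for duration $T$. By Lemma~\ref{lem:pert}, we may take $\|X_0\|$ bounded at an arbitrarily small loss. Multiplying by a random sign gives zero mean and does not change the mutual information. Apply Lemma~\ref{lem:code} to $\Psi_b=w_0X_b\in\sB_{W+2\epsilon}$, with i.i.d.\ copies $X_b$. On $I_0^+$, the terms of
\[
 X^\infty-X_0=(w_0-1)X_0+\sum_{b\ne0}w_bX_b(\cdot-bD)
\]
are uncorrelated, and each window factor has modulus at most $\epsilon$. Since the $I_b^+$ are disjoint, the mean energy of this difference on $I_0^+$ is at most $\epsilon^2PT$. Lemmas~\ref{lem:pert} and~\ref{lem:code} now give $C(W+2\epsilon)\ge\frac TD(C_T(W+\epsilon)-5\epsilon P)$, and \eqref{eq:sandwich} follows.

By \eqref{eq:sandwich}, $\Cu(W-2\epsilon)\le C(W)+30\epsilon P$. Letting $\epsilon\to0$ gives $\Cu\le C$, and therefore $C=\lim_TC_T$. In view of \eqref{eq:modW} and \eqref{eq:sandwich}, it remains to compute $C_T$ for a given rational $T$.

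\emph{Step 3: Computing one block.} Let $\Pi_n$ be the projection of $\sB_W$ onto the span of $\sinc(Wt-j)$, $|j|\le n$. The sampling theorem and the Cauchy-Schwarz inequality give
\[
 |x(t)-\Pi_nx(t)|^2\le W\|x\|^2/n\qquad\text{for }|t|\le n/(2W).
\]
Apply this to the input on $[-\tau_0,T]$, and to $Hx\in\sB_{W+2\nu_0}$ on $[0,T]$. By Lemma~\ref{lem:pert}, projecting the input and the observed output onto the corresponding spaces changes $C_T$ by $O(n^{-1/2})$, with a computable constant. We are left with a channel $\bY=G\bX+\mathbf Z$ on $\C^d$, $d=2n+1$, where $G$ is a Gaussian matrix with computable covariance and $\E\|Gx\|^2\le\|x\|^2$.

For $0<p<\frac12$, the event $\|\bX\|^2>PT/p$ has probability at most $p$. Conditioning on its indicator and using the Gaussian upper bound shows that setting $\bX=0$ on this event loses at most
\[
 H_2(p)+pd\log\big(1+PT/(pd)\big),
\]
which tends to zero with $p$. Next, round the real coordinates of $\bX$ towards zero to a fine rational grid. This preserves the power constraint, and Lemma~\ref{lem:pert} bounds the loss explicitly.

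The input alphabet is now finite and contains zero. The mutual information is a computable continuous function of the input probabilities, since the output densities are computable Gaussians. These probabilities are subject to one linear power constraint, which is strictly feasible. The maximum is therefore computable by a grid search.
\end{proof}

\begin{remark}
The argument in \cite{BSP} uses FSCs whose parameters converge while their memory becomes arbitrarily long. An $L^1$ representation of $\sigma$ rules this out, because it yields an effective bound on the tail of $\kappa$.
\end{remark}

\section{Capacity at High SNR}
\label{sec:snr}

This section answers Question 2 for solid scattering functions.

\begin{theorem}\label{thm:main}
Let $\sigma$ be solid and let $W>0$. There are constants $c_1,c_2>0$, depending only on $\sigma$ and $W$, such that for all sufficiently large $P$,
\[
 c_1\sqrt{\frac{\log P}{\log\log P}}\le C(\sigma,W,P)\le c_2\sqrt{\log P}\,\log\log P .
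\]
In particular, $C(P)=(\log P)^{1/2+o(1)}$ and the pre-log is zero, whatever the area of $\sS$.
\end{theorem}

The two bounds are proved in the next two subsections. We write $\Lambda=\log P$. Constants implied by $O(\cdot)$ depend only on $\sigma$ and $W$.

\subsection{Converse}

As in the duality approach of \cite{LM}, we bound the output entropy by choosing an output density. With the density of Theorem~\ref{thm:entropy}, this bound is essentially the conditional output entropy of a channel with a slightly larger spread. We then show that the enlargement costs little, for every input.

\begin{proof}[Proof of the upper bound]
Fix a large $P$, let $T$ be large in terms of $P$, and let $X\in\sB_W$ satisfy $\E\|X\|^2\le PT$.

\emph{Step 1: Reduction to finite dimension.} Put $w=1_{[-T/2,3T/2]}*\chi_1$ and $\widetilde X=wX\in\sB_{W+1}$. We have $1-w=O(1/T)$ on $[-\tau_0,T]$, and $w=O(1/T)$ on the translates of this interval by nonzero multiples of $2T$. Let $\theta$ be uniform on $[0,1)$ and independent of everything else. The Zak transform
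\[
 \Phi_\theta u(t)=\sum_{n\in\Z}e^{-2\pi in\theta}u(t+2Tn),\qquad 0\le t\le2T,
\]
satisfies, by orthogonality in $\theta$,
\[
 \E_\theta\|\Phi_\theta u\|^2=\|u\|^2,\qquad
 \E_\theta\|\Phi_\theta u-u\|^2_{L^2[0,T]}=\sum_{n\ne0}\|u\|^2_{L^2([0,T]+2Tn)} .
\]
With \eqref{eq:power}, it follows that $HX-\Phi_\theta H\widetilde X$ has mean energy $O(P/T)$ on $[0,T]$.

We identify $\Phi_\theta u$ with its coefficients in the orthonormal basis $(2T)^{-1/2}e^{2\pi i(l+\theta)t/(2T)}$, namely
\begin{equation}\label{eq:zak}
 (\Phi_\theta u)_l=(2T)^{-1/2}\,\hat u\Big(\frac{l+\theta}{2T}\Big),\qquad l\in\Z .
\end{equation}
Then $\Phi_\theta H\widetilde X$ is supported on $J=\{l:|l|\le(W+1+2\nu_0)T+1\}$. Put $N=|J|$, so that $2T\le N=O(T)$, and let $\bY=\Phi_\theta H\widetilde X+\mathbf Z$ with standard Gaussian $\mathbf Z\in\C^J$. Apply Lemma~\ref{lem:pert} for each $\theta$, average with the Cauchy-Schwarz inequality, and extend the observation to $[0,2T]$. This gives
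\begin{equation}\label{eq:reduce}
 I(X;Y_{[0,T]})\le I(X;\bY\mid\theta)+O(P).
\end{equation}

\emph{Step 2: The conditional entropy as a function of the scattering.} For a nonnegative integrable function $\mu$ of compact support define
\[
 K(\mu)=\int\mu(\lambda)\,(\Phi_\theta\op S_\lambda\widetilde X)(\Phi_\theta\op S_\lambda\widetilde X)^*\,d\lambda,
 \qquad F(\mu)=\E\log\det(I+K(\mu)).
\]
Given $(X,\theta)$, the vector $\bY$ is Gaussian with covariance $I+K(\sigma)$. Hence
\begin{equation}\label{eq:cond}
 h(\bY\mid X,\theta)=N\log(\pi e)+F(\sigma).
\end{equation}
Since $K(\sigma)$ has rank at most $N$ and mean trace at most $PT$,
\begin{equation}\label{eq:rank}
 F(\sigma)\le N\log(1+PT/N)\le N\Lambda,\qquad F(\beta\sigma)\le F(\sigma)+N\log\beta\quad(\beta\ge1).
\end{equation}

The function $F$ is nonnegative, monotone, and concave. It is also invariant under translations of $\mu$. Indeed, $\op S_{\lambda'+\lambda}$ equals $\op S_{\lambda'}\op S_\lambda$ up to a phase. By \eqref{eq:zak}, $\Phi_\theta\op S_{\lambda'}$ equals $\Phi_{\theta'}$ followed by a unitary operator, where $\theta'=\theta-2T\nu'\bmod1$ is again uniform. Finally, $F$ is submodular:
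\begin{equation}\label{eq:submod}
 F(\mu_1+\mu_2+\mu_3)-F(\mu_1+\mu_2)\le F(\mu_1+\mu_3)-F(\mu_1).
\end{equation}
This holds because the derivative $\tr[(I+K+sK')^{-1}K']$ of $\log\det(I+K+sK')$ in $s$ is nonincreasing in $K$, for $K,K'\succeq0$.

\emph{Step 3: The output entropy.} Set
\[
 \eta=\frac{\log\Lambda}{\sqrt\Lambda},\qquad L=\lceil\Lambda\rceil,\qquad m=\lceil2T\eta\rceil,\qquad
 \alpha=\frac{\pi\eta}{LT},\qquad\epsilon=\frac1P .
\]
The hypotheses of Theorem~\ref{thm:entropy} hold. Moreover $N/m=O(1/\eta)$, $\log\frac1{\alpha N}=O(\log\Lambda)$, and $\epsilon\E\|\bY\|^2\le2N$. Therefore
\[
 h(\bY\mid\theta)\le-\E\log q(\bY)\le\E\log\det(I+K_{\bY})+O(N\eta^{-1}\log^2\Lambda).
\]
By \eqref{eq:zak}, $\op V^s\op M^j\Phi_\theta$ equals $\Phi_\theta\op S_{(j\eta/L,\,s/(2T))}$ up to a phase. For the indices in \eqref{eq:Ky}, these shifts lie in $[-\eta,\eta]^2$. Let $\sigma'$ be the average of the corresponding translates of $\sigma$. Then
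\[
 \E[K_{\bY}\mid X,\theta]\preceq K(\sigma')+\Pi,
\]
where $\Pi$ is a projection onto at most $3N$ coordinates and accounts for the noise. The term $\Pi$ adds at most $3N\log2$ to the log-determinant. Jensen's inequality and \eqref{eq:cond} now give
\begin{equation}\label{eq:gap}
 I(X;\bY\mid\theta)\le F(\sigma')-F(\sigma)+O(N\eta^{-1}\log^2\Lambda).
\end{equation}

\emph{Step 4: The cost of enlarging the spread.} For compact $\sA\subset\R^2$ put $f(\sA)=F(\eta^{-2}1_\sA)$. By concavity and translation invariance, convolving $\sigma'$ with the uniform density on $[0,\eta]^2$ does not decrease $F$. The convolution is bounded by $\eta^{-2}$ and vanishes outside $\sS+[-\eta,2\eta]^2$. Thus
\[
 F(\sigma')\le f(\sS+[0,3\eta]^2).
\]
Let $v\in\R^2$, let $\sA_0$ be compact, and put $\sA_i=\sA_0+[0,i]v$. For integers $i\ge1$,
\[
 \sA_i\cup(\sA_i+v)=\sA_{i+1},\qquad \sA_i\cap(\sA_i+v)\supset\sA_{i-1}+v .
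\]
By \eqref{eq:submod}, monotonicity, and translation invariance, $f(\sA_{i+1})+f(\sA_{i-1})\le2f(\sA_i)$. Since $f(\sA_0)\ge0$, we conclude that $f(\sA_{n+1})\le(1+\frac1n)f(\sA_n)$ for $n\ge1$.

Let $a$ be the shortest side of the rectangles that make up $\sS$, and put $n=\lfloor a/(3\eta)\rfloor$. A finite union of axis-parallel rectangles with sides at least $a$ has the form $\sA_n$ both for $v=(3\eta,0)$ and for $v=(0,3\eta)$. We apply the last inequality once in each direction, and then use $1_\sS\le\sigma/c_\sigma$ and \eqref{eq:rank}:
\[
 F(\sigma')\le\Big(1+\frac1n\Big)^2f(\sS)
 \le\Big(1+\frac1n\Big)^2\Big(F(\sigma)+N\log\frac1{c_\sigma\eta^2}\Big)
 \le F(\sigma)+O(N\eta\Lambda).
\]
With \eqref{eq:reduce} and \eqref{eq:gap}, this yields
\[
 \frac1TI(X;Y_{[0,T]})\le O\big(\eta\Lambda+\eta^{-1}\log^2\Lambda\big)+O(P/T).
\]
Both terms in the first bracket equal $\sqrt\Lambda\log\Lambda$. The bound is uniform in $X$, and letting $T\to\infty$ completes the proof.
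\end{proof}

\subsection{Achievability}

A band-limited signal can oscillate arbitrarily fast on a bounded interval, at a large cost in energy elsewhere. Such \emph{superoscillations} and their cost are studied in \cite{Berry,FK}. We use them to place the $R^2$ symbols of a block of length $O(R^2)$ in a window of length $R$. We also let the signal grow exponentially across the window, so that the shortest delays dominate. Up to an error exponentially small in $R$, the fading then occupies only half of the signal dimensions.

\begin{proof}[Proof of the lower bound]
A common delay can be absorbed by shifting all codewords. We may therefore assume that the smallest delay in $\sS$ is zero, so that $\sS\supset[0,a]\times[\nu_1,\nu_1+a]$ for some $a>0$ and $\nu_1$. For a large integer $R$ put
\[
 d=R^2,\quad n=300R^2,\quad D=\frac{2n}W,\quad\gamma=50R,\quad
 \beta=\lceil100\nu_0\rceil,\quad k=\Big\lfloor\frac R{2\beta}\Big\rfloor .
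\]

\emph{Step 1: The pulses.} The functions $v_l(t)=R^{-1/2}e^{2\pi ilt/R}$, $0\le l<d$, are orthonormal on $[0,R]$. We approximate $u_l(t)=e^{\gamma t}v_l(t)$ by band-limited functions. Let $\phi(t)=\sinc(t/D)^{2n}\in\sB_W$, let $p_l$ be the Taylor polynomial of degree $n-1$ of $u_l/\phi$ at zero, and put $g_l=p_l\phi$. By the Paley-Wiener theorem, $g_l\in\sB_W$.

On the complex disc $|t|\le8R$ we have $|\log\phi|=O(nR^2/D^2)=O(1)$ and $|u_l(t)|\le e^{51R|t|}$. By Cauchy's estimates, the $j$th Taylor coefficient of $u_l/\phi$ has modulus at most $B(8R)^{-j}$, where $B=O(e^{408R^2})$. For large $R$ and real $t$ we obtain
\begin{align}
 |g_l(t)-u_l(t)|&\le e^{-R^2}, &&|t|\le2R,\label{eq:p1}\\
 |g_l(bD+t)|&\le e^{-R^2}b^{-2}, &&|t|\le2R,\ b\in\Z\setminus\{0\},\label{eq:p2}\\
 |g_l(t)|&\le e^{O(R^2\log R)}(1+|t|)^{-2}, &&t\in\R.\label{eq:p3}
\end{align}
Indeed, the left side of \eqref{eq:p1} is at most $2B4^{-n}$, and $4^{-n}\le e^{-415R^2}$. For \eqref{eq:p2}, put $t'=bD+t$, so that $|t'|\ge8|b|R$. Then $|p_l(t')|\le nB(|t'|/(8R))^n$ and $|\phi(t')|\le(2R/|t'|)^{2n}$, and the product is at most $nB(16|b|)^{-n}$. Finally, \eqref{eq:p3} follows from $|p_l(t)|\le nB\max(1,|t|)^n$ and $|\phi(t)|\le\min(1,D/|t|)^{2n}$.

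Let $\bX=(X_l)_{0\le l<d}$ have independent entries, uniform on the unit disc. We use Lemma~\ref{lem:code} with
\[
 \Psi_0=e^k\sum_lX_lg_l .
\]
By \eqref{eq:p3}, there is a constant $c_3$ such that its hypotheses hold whenever
\begin{equation}\label{eq:budget}
 c_3R^2\log R\le\Lambda .
\end{equation}

\emph{Step 2: The channel in one window.} The receiver multiplies $Y^\infty$ on $[0,R]\subset[0,D]$ by $e^{-\gamma t-2\pi i\nu_1t}$ and takes the coefficients with respect to the $v_l$. This map is a contraction, so adding independent Gaussian noise makes the noise covariance equal to $I$. The result is
\[
 \bY=e^kG\bX+\mathbf N+\mathbf Z\in\C^d,\qquad G=\int\sqrt{\sigma(\lambda)}\,G_\lambda\,\Xi(d\lambda),
\]
where the $l$th column of $G_\lambda$ is the processed version of $\op S_\lambda g_l$. The vector $\mathbf N$ comes from the other blocks, and $\E\|\mathbf N\|^2\le1$ by \eqref{eq:p2}. The triple $(G,\mathbf N,\mathbf Z)$ is independent of $\bX$.

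Let $\Omega=\operatorname{diag}(2\pi l/R)_{0\le l<d}$, and let $E_\nu$ be the compression of multiplication by $e^{2\pi i(\nu-\nu_1)t}$ to the span of the $v_l$. By \eqref{eq:p1}, for $\lambda=(\tau,\nu)\in\sS$,
\begin{equation}\label{eq:Glambda}
 \big\|G_\lambda-E_\nu\,e^{-\gamma\tau}e^{-i\tau\Omega}\big\|\le R^{3/2}e^{-R^2}\le e^{-k}.
\end{equation}
In particular, $\|G_\lambda\|\le2$.

\emph{Step 3: The conditional entropy.} By Taylor's formula, $E_\nu$ lies within
\[
 \frac{(4\pi\nu_0R)^{\beta R}}{(\beta R)!}\le e^{-\beta R}\le e^{-k}
\]
of the span of the compressions of $1,t,\dots,t^{\beta R-1}$. Likewise, $e^{-\gamma\tau}e^{-i\tau\Omega}$ lies within
\[
 e^{-\gamma\tau}\frac{(2\pi R\tau)^k}{k!}\le\Big(\frac{2\pi R}{\gamma}\Big)^k\le e^{-k}
\]
of the span of $I,\Omega,\dots,\Omega^{k-1}$. Both factors are contractions. By \eqref{eq:Glambda}, every $G_\lambda$ with $\lambda\in\sS$ thus lies within $4e^{-k}$, in operator norm, of one fixed space of matrices of dimension at most $\beta Rk\le d/2$.

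Condition on $\bX=x$, and note that $\|x\|^2\le d$. Applying the matrices of this space to $x$ gives a subspace of $\C^d$ of dimension at most $d/2$. Choose an orthonormal basis adapted to it. The coordinates of $\bY$ within the subspace have second moments $O(de^{2k})$, and the other coordinates have second moments $O(d)$. The Gaussian maximum entropy bound gives
\begin{equation}\label{eq:hcond}
 h(\bY\mid\bX)\le kd+O(d\log R).
\end{equation}

\emph{Step 4: The output entropy.} We have
\[
 h(\bY)\ge h(\bY\mid G,\mathbf N,\mathbf Z)=2kd+d\log\pi+\E\log|\det G|^2 .
\]
On the square $\mathcal Q=[0,R^{-2}]\times[\nu_1,\nu_1+R^{-2}]\subset\sS$, estimate \eqref{eq:Glambda} gives $\|G_\lambda-I\|\le\frac12$ for large $R$. Put $\psi=1_{\mathcal Q}/\sqrt\sigma$, so that $\|\psi\|^2\le R^{-4}/c_\sigma$, and let $\zeta=\|\psi\|^{-1}\int\psi\,d\Xi$. Then $\zeta$ is standard Gaussian, and
\[
 G=\zeta G_*+G',\qquad G_*=\|\psi\|^{-1}\int_{\mathcal Q}G_\lambda\,d\lambda,
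\]
with $G'$ independent of $\zeta$. All singular values of $G_*$ are at least $\sqrt{c_\sigma}/(2R^2)$.

Given $G'$, we can write $\det G=\det G_*\prod_{j=1}^d(\zeta-z_j)$ with constants $z_j$. By Jensen's formula, $\E\log|\zeta-z|^2\ge\E\log|\zeta|^2>-1$ for every $z\in\C$. Hence $\E\log|\det G|^2\ge-O(d\log R)$. Together with \eqref{eq:hcond}, this gives
\[
 I(\bX;\bY)\ge kd-O(d\log R).
\]
Since $d/D=W/600$, data processing and Lemma~\ref{lem:code} yield
\[
 C(P)\ge\frac W{600}\Big(\frac R{2\beta}-O(\log R)\Big).
\]
The largest $R$ that satisfies \eqref{eq:budget} is of order $\sqrt{\Lambda/\log\Lambda}$, and the lower bound follows.
\end{proof}

\begin{remark}
By \eqref{eq:p3}, the codewords have amplitude at most $e^{O(R^2\log R)}$. Theorem~\ref{thm:main} therefore remains true if codewords must also satisfy the peak constraint $|x(t)|^2\le P$.
\end{remark}

\begin{remark}
Definition~\ref{def:cap} limits time at the receiver. In \cite{DMB}, the receiver instead observes the whole time axis, and a fraction $\vartheta$ of the input energy may lie outside the nominal interval. By \eqref{eq:look} and \eqref{eq:power}, the output outside $[0,T+\tau_0]$ then adds at most $\vartheta PT$ to the mutual information. Our upper bound thus holds for that definition only with an additional term $\vartheta P$. A leakage term of the same form appears in the upper bound of \cite{DMB}.
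\end{remark}

\section{Discussion and Open Problems}

For band-limited Rayleigh WSSUS channels with an integrable scattering function of compact support, the capacity can be computed to any accuracy, so the obstruction found for FSCs in \cite{BSP} does not arise. For solid scattering functions, the capacity grows as $(\log P)^{1/2+o(1)}$. The converse uses only that the support has positive extent in both delay and Doppler, in the sense of Definition~\ref{def:solid}. The area of the support enters the constants but not the exponent.

This is consistent with the measurement results of \cite{KP,PW}, whose sounding signals are impulse trains of unlimited bandwidth. It is also consistent with the nearly logarithmic behavior found in \cite{DMB} at practical SNR. Theorem~\ref{thm:main} is asymptotic, and we make no claim that its regime begins at powers used in practice.

The two bounds differ by a factor of order $(\log\log P)^{3/2}$, which leaves the following question.

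\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 3:} What is the exact order of $C(P)$ for solid scattering functions, and does Kailath's threshold appear in the leading constant?
\end{tcolorbox}

Solidity is used in the last step of the converse, and in the lower bound on $\det G$ near the shortest delay. Our proofs do not settle what happens without it.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 4:} Does the exponent $1/2$ persist for supports with curved boundaries, and for scattering functions that tend to zero at the boundary of their support?
\end{tcolorbox}

\begin{thebibliography}{99}

\bibitem{K59} T.~Kailath, ``Sampling models for linear time-variant filters,'' MIT Research Laboratory of Electronics, Tech. Rep. 352, 1959.

\bibitem{K62} T.~Kailath, ``Measurements on time-variant communication channels,'' \emph{IRE Trans. Inf. Theory}, vol.~8, 1962.

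\bibitem{B63} P.~A. Bello, ``Characterization of randomly time-variant linear channels,'' \emph{IEEE Trans. Commun. Syst.}, vol.~11, 1963.

\bibitem{KP} W.~Kozek and G.~E. Pfander, ``Identification of operators with bandlimited symbols,'' \emph{SIAM J. Math. Anal.}, vol.~37, 2005.

\bibitem{PW} G.~E. Pfander and D.~F. Walnut, ``Measurement of time-variant linear channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{BSP} H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity,'' \emph{Commun. Inf. Syst.}, vol.~20, 2020, arXiv:2008.13270.

\bibitem{EP} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol.~9, 2018, arXiv:1601.06101.

\bibitem{BGSP} H.~Boche, A.~Grigorescu, R.~F. Schaefer, and H.~V. Poor, ``Algorithmic computability of the capacity of Gaussian channels with colored noise,'' in \emph{Proc. IEEE GLOBECOM}, 2023.

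\bibitem{LM} A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{L05} A.~Lapidoth, ``On the asymptotic capacity of stationary Gaussian fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{KL} T.~Koch and A.~Lapidoth, ``On multipath fading channels at high SNR,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010, arXiv:0901.0521.

\bibitem{KS} A.~P. Kannu and P.~Schniter, ``On the spectral efficiency of noncoherent doubly selective block-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{DSBS} G.~Durisi, U.~G. Schuster, H.~B\"olcskei, and S.~Shamai (Shitz), ``Noncoherent capacity of underspread fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010, arXiv:0804.1748.

\bibitem{DMB} G.~Durisi, V.~I. Morgenshtern, and H.~B\"olcskei, ``On the sensitivity of continuous-time noncoherent fading channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012, arXiv:1107.2527.

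\bibitem{PR} M.~B. Pour-El and J.~I. Richards, \emph{Computability in Analysis and Physics}. Springer, 1989.

\bibitem{PoWu} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, ``The large sieve,'' \emph{Mathematika}, vol.~20, 1973.

\bibitem{Berry} M.~V. Berry, ``Faster than Fourier,'' in \emph{Quantum Coherence and Reality}. World Scientific, 1994.

\bibitem{FK} P.~J.~S.~G. Ferreira and A.~Kempf, ``Superoscillations: Faster than the Nyquist rate,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.

\end{thebibliography}

\end{document}
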